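# THE MINIMAX REGRET OF CONSTANT REBALANCED PORTFOLIOS WITH SWITCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential investment in $m$ stocks over $n$ periods against the best piecewise constant rebalanced portfolio with $k$ switches. Existing bounds give the leading logarithmic term of the regret. They leave at least a constant per switch undetermined, which is a factor exponential in $k$ in wealth. For fixed $m$, we determine the minimax regret to within $o(1)$ when $k=o(n^{1/11})$, and to within $o(1)$ per segment whenever $k=o(n)$. The constant per switch involves the top eigenvalue of an explicit integral operator. It is more than $1/4$ nat below anything obtainable by charging separately for the transition path and the segments. We construct a strongly sequential algorithm that attains this constant with $O(n^{m+1})$ operations per period. It pays about $\ln(k+1)+\ln\ln n$ for knowing neither $k$ nor $n$, and we prove that this price is unavoidable for every fixed $k\ge1$.

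**Index Terms:** Universal portfolios, switching, minimax regret, change points

## 1. INTRODUCTION

This paper determines how much wealth a sequential investor must give up to a competitor that changes its portfolio at times chosen in hindsight. A market of $m\ge2$ stocks is an arbitrary sequence $x^n=x[1],\dots,x[n]$ of nonzero price relative vectors in $\mathbb R_+^m$. A sequential algorithm selects a portfolio $\hat b[t]$ in the probability simplex $\Delta$ after seeing $x^{t-1}$. It is *strongly sequential* if it does not depend on $n$.

A competitor with $k$ switches chooses a transition path $1=t_0<t_1<\dots<t_{k+1}=n+1$ and a portfolio $b_i\in\Delta$ for each of the $k+1$ segments. Consecutive portfolios may coincide. The regret of an algorithm is

$$R_{n,k}=\sup_{x^n}\ \max_{(t_i),(b_i)}\ \ln\frac{\prod_{i=1}^{k+1}\prod_{t=t_{i-1}}^{t_i-1}b_i^Tx[t]}{\prod_{t=1}^n\hat b^T[t]x[t]}.$$

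The minimax regret $R^*_{n,k}$ is its infimum over all sequential algorithms, including those that know $n$ and $k$.

Kozat and Singer [1] run the universal portfolio of [2] in each segment and mix over transition paths. Their main theorem, with the path weights in its proof, gives a strongly sequential algorithm with $O(n^{m+1})$ operations per period and

$$R_{n,k}\le \tfrac{(k+1)(m-1)}2\ln n+(k+\epsilon)\ln n+O(k+1).$$

A variant has $\ln(n/k)$ in the path term. We replace these bounds by one that is sharp in the term linear in $k$, at the same computational cost, and we prove matching lower bounds.

For $k=0$, the minimax regret is known to within $o(1)$ [3, 4]. Switching among finitely many portfolios was studied in [5]. The path mixtures of [1] come from the codes of Willems [6] and of Shamir and Merhav [7]. Merhav [8] proved the first-order lower bound for fixed $k$, and Shamir and Costello [9] treated growing $k$, again to first order. The switching priors of Koolen and de Rooij [10] reduce $\epsilon\ln n$ to iterated logarithms. Other work trades regret for speed [11]. Recently, Zhang, Wang, Zhao and Jamieson [12] treated arbitrary moving competitors, with regret $O(m(k+1)\ln(mn))$ in the switching case. To our knowledge, the constant term of $R^*_{n,k}$ was not known even for $k=1$.

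The gain comes from the fact that nearby switching times explain nearly the same markets. Their overlap is measured by a classical quantity $\kappa$, which appears in Lorden's work on sequential tests [13] and in the error probability of change-point estimation [14, 15]. We show that a chain of these quantities determines the minimax regret, and that an efficient algorithm can collect the gain on every individual sequence.

Section 2 states the results. Section 3 proves them and ends with the implementation.

## 2. UPPER AND LOWER BOUNDS

Throughout, $0\le k<n$ and

$$s=k+1,\qquad a=\frac{m+1}2,\qquad c_m=\frac{\sqrt\pi}{2^{(m-1)/2}\,\Gamma(m/2)}.$$

Constants written $C$, or implied by $O$, $\asymp$ and $\gtrsim$, depend only on $m$.

Let $\mu$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution on $\Delta$. For $p\in\Delta$ and a word $z$ over $[m]=\{1,\dots,m\}$, write $p(z)=\prod_ip_{z_i}$. Define

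$$\kappa(p,q)=\exp\Big(-\sum_{j\ge1}\frac1j\sum_{z\in[m]^j}\min\{p(z),q(z)\}\Big),\qquad (Kf)(p)=\int\kappa(p,q)f(q)\,d\mu(q).$$

Let $\lambda$ be the norm of $K$ on $L^2(\mu)$, which is its largest eigenvalue. Put

$$I_k=\int\prod_{i=1}^k\kappa(p_i,p_{i+1})\,d\mu(p_1)\cdots d\mu(p_{k+1}),\qquad \gamma_m=\ln\big(c_m\Gamma(a)(e/a)^a\lambda\big).$$

**Theorem 1.** *Let $\phi:[0,\infty)\to(0,1]$ be nonincreasing with $\int\phi\le1$. There is a deterministic algorithm, depending only on $m$ and $\phi$ and using $O(t^{m+1})$ operations in period $t$, such that for all $n$ and $k$*

$$R_{n,k}\le s\Big(a\ln\frac ns+\gamma_m\Big)-\ln n+\frac32\ln s+\ln\frac1{\phi(\ln(n/s))}+O\Big(1+s\big(\tfrac sn\big)^{\frac1{20m}}\Big).\tag{1}$$

**Theorem 2.** *For all $n$ and $k$,*

$$R^*_{n,k}=(as-1)\ln n+\ln\frac{(c_m\Gamma(a))^s\,I_k}{\Gamma(as)}+O\Big(s\big(\tfrac sn\big)^{1/10}\Big).\tag{2}$$

*The two explicit terms in (2) sum to*

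$$s\Big(a\ln\frac ns+\gamma_m\Big)-\ln n+\frac12\ln s+O(1).\tag{3}$$

**Theorem 3.** *For every strongly sequential algorithm and every $k\ge1$,*

$$\sum_{n\ge Cs^{11}}\frac sn\,e^{-(R_{n,k}-R^*_{n,k})}\le C.\tag{4}$$

Theorems 1 and 2 together give

$$R_{n,k}\le R^*_{n,k}+\ln s+\ln\frac1{\phi(\ln(n/s))}+O\Big(1+s\big(\tfrac sn\big)^{\frac1{20m}}\Big).\tag{5}$$

For $\phi(u)=1/((u+e)\ln^2(u+e))$, the term containing $\phi$ is at most $(1+o(1))\ln\ln n$.

Theorem 3 shows that (5) is sharp in two senses. First, if $\phi$ is nonincreasing and not integrable, no strongly sequential algorithm satisfies (5), even for a single $k\ge1$. Second, let $k\ge1$, $n_0=Cs^{20m+1}$ and $N\ge n_0^2$. Then the smallest achievable value of $\max_{n_0\le n\le N}(R_{n,k}-R^*_{n,k})$ is

$$\ln s+\ln\ln N+O(1).$$

The lower bound follows from (4), and the upper bound from (5) with $\phi(u)=e^{-u/\ln N}/\ln N$.

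The guarantees of [1, 6, 7] charge $-\ln\pi(\mathcal T)$ for a path $\mathcal T$, where $\pi$ is a prior, and add a static regret bound for each segment length $\ell_i$. For any prior, even one tuned to $n$ and $k$, the worst case of such a guarantee is at least

$$\ln\sum_{\mathcal T}\prod_{i=1}^se^{R^*_{\ell_i,0}}\ \ge\ R^*_{n,k}+k\ln\frac1\lambda-O\Big(s\big(\tfrac sn\big)^{1/10}\Big),\tag{6}$$

where the sum is over paths with $k$ switches. We prove (6) in Section 3.5. Lemma 2 gives $\ln(1/\lambda)>1/4$ for all $m$, and $\ln(1/\lambda)\ge\ln2$ for $m=2$. So for $\ln\ln n\ll k\ll n$, Theorem 1 improves the worst-case wealth ratio in every such guarantee by a factor of at least $\lambda^{-(1-o(1))k}$.

## 3. PROOF AND IMPLEMENTATION

The proofs use an integer accuracy parameter $v$. In estimates we assume $v\ge v_0$, where $v_0$ is a sufficiently large constant depending on $m$. The *type* of a word is its vector of letter frequencies.

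### 3.1. Reduction to words

We use the reduction of [2, 3]. A probability law $Q$ on sequences over $[m]$ defines a sequential algorithm with wealth

$$W_Q(x^n)=\sum_{y\in[m]^n}Q(y)\prod_{t\le n}x_{y_t}[t].$$

Its portfolio has $\hat b_i[t]$ proportional to $\sum_{y\in[m]^{t-1}}Q(yi)\prod_{u<t}x_{y_u}[u]$.

A competitor has wealth $W_P$, where $P$ belongs to the class $\mathcal P_{n,s}$ of product laws that are i.i.d. on each of $s$ segments. Put $\hat P_s(y)=\max_{P\in\mathcal P_{n,s}}P(y)$. If $\hat P_s\le e^RQ$ on $[m]^n$, then $Q$ has regret at most $R$ on every market.

Conversely, run any algorithm on the markets in which $x[t]$ is the $y_t$th unit vector. Its wealth is a probability law $Q(y)$, and $\hat P_s\le e^{R_{n,k}}Q$. Hence, as in Shtarkov [16],

$$R^*_{n,k}=\ln S_{n,s},\qquad S_{n,s}=\sum_{y\in[m]^n}\hat P_s(y).$$

### 3.2. Four estimates

Let $d(p,q)$ be total variation distance and let $\rho(p,q)=\sum_i\sqrt{p_iq_i}$. Recall that $d^2\le1-\rho^2$. For $z\in[m]^r$ and $0\le j\le r$, put

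$$P_j(z)=p(z_1\cdots z_j)\,q(z_{j+1}\cdots z_r),\qquad B_{p,q}(z)=\max_jP_j(z),\qquad \kappa_r(p,q)=\frac1{r+1}\sum_zB_{p,q}(z).$$

**Lemma 1.** *For all $p,q,p',q'\in\Delta$ and $r\ge1$:*

1. *$1-\rho\le\kappa\le d$.*
2. *$|\kappa_r-\kappa|\le4r^{-1/3}$.*
3. *$|\kappa(p,q)-\kappa(p',q')|\le C\delta^{1/4}$, where $\delta=d(p,p')+d(q,q')$.*

*Proof.* The inner sum in the definition of $\kappa$ lies between $(1-d)^j$ and $\rho^j$. This gives part 1.

Summing $B_{p,q}\le P_0+\sum_j(P_j-P_{j-1})_+$ over $z$ gives $\kappa_r\le d+1/r$. With part 1, this proves part 2 when $d\le r^{-1/3}$.

Otherwise, assign each $z$ to the smallest $j$ that maximizes $P_j(z)$. This gives $\sum_zB_{p,q}(z)=\sum_{j=0}^r\alpha_j\beta_{r-j}$, where

$$\alpha_j=\Pr\nolimits_p\{p(Z^i)>q(Z^i),\ 1\le i\le j\},\qquad\beta_j=\Pr\nolimits_q\{q(Z^i)\ge p(Z^i),\ 1\le i\le j\}$$

and $Z^i$ denotes the first $i$ letters of an i.i.d. sequence.

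For a random walk $(U_i)$, Sparre Andersen's identity [17, XII.7] states that

$$\Pr\{U_i>0\text{ for all }i\ge1\}=\exp\Big(-\sum_i\Pr\{U_i\le0\}/i\Big),$$

and likewise with $\ge$ and $<$. Steps equal to $+\infty$ are covered by evaluating its generating-function form at the probability of a finite step. Applied to the two log-likelihood ratios, it gives $\alpha_\infty\beta_\infty=\kappa$.

Under $p$, the process $\sqrt{q(Z^i)/p(Z^i)}$ is a nonnegative supermartingale with mean $\rho^i$. The maximal inequality gives $0\le\alpha_j-\alpha_\infty\le\rho^{j+1}$, and the same holds for $\beta_j$. Therefore

$$0\le\kappa_r-\kappa\le\frac2{r(1-\rho)}\le\frac4{rd^2}\le4r^{-1/3}.$$

For part 3, replacing $(p,q)$ by $(p',q')$ changes each $P_j$ by at most $2r\delta$ in $\ell_1$ norm. It therefore changes $\kappa_r$ by at most $2r\delta$. Apply part 2 with $r=\lceil\delta^{-3/4}\rceil$. ∎

Adjoin a symbol $*$ to $\Delta$, with $\kappa(*,q)=1$. On $\Delta\cup\{*\}$ define $h_0=1$ and $h_{j+1}=Kh_j$. Then $h_{j+1}(*)=I_j$.

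**Lemma 2.** *Uniformly in $j\ge0$ and $p\in\Delta\cup\{*\}$, we have $h_j(p)\asymp\lambda^j$. Moreover, $I_j\le\lambda^j$ and*

$$0<\lambda\le\min\big\{1-1/m,\ \sqrt{1-4/\pi^2}\big\}.$$

*Proof.* The kernel of $K^2$ is at most $1$ and at least $\int(1-\rho(p,u))(1-\rho(u,q))\,d\mu(u)$. This integral is continuous and positive on $\Delta^2$, so it is at least some $\eta>0$.

On $\Delta$ we therefore have $\eta I_{j-2}\le h_j\le I_{j-2}$ for $j\ge2$, and $\eta\le h_2\le h_1\le1$. Thus $\min_\Delta h_j\ge\eta\max_\Delta h_j$ for every $j$. By symmetry of $K$ and the Schur test,

$$\min_\Delta h_j\le I_j\le\|K^j\|=\lambda^j\le\max_\Delta h_j.$$

This proves everything except the upper bounds on $\lambda$.

For the first, $\lambda\le\max_p\int d(p,q)\,d\mu(q)=1-1/m$, because the maximum is attained at a vertex. For the second, $\lambda^2\le\iint\kappa^2\le1-(\iint\rho)^2$. Under $\mu$, $\sqrt{p_1}$ has the law of $|X_1|/\|X\|$ for a standard Gaussian $X\in\mathbb R^m$. Independence of norm and direction gives $\sqrt{2/\pi}\le\sqrt m\,E\sqrt{p_1}$. Hence $\iint\rho=m(E\sqrt{p_1})^2\ge2/\pi$. ∎

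Formula (3) now follows from $I_k\asymp\lambda^k$ and Stirling's formula.

For a count vector $\nu$ with total $\ell$, let $w(\nu)=\binom\ell{\nu_1,\dots,\nu_m}\prod_i(\nu_i/\ell)^{\nu_i}$. Let $\mu_\ell$ be the measure with mass $w(\nu)/(c_m\ell^{a-1})$ at each type $\nu/\ell$.

**Lemma 3.** *For every $\ell\ge1$, $\mu_\ell(\Delta)=O(1)$. Suppose that $\ell\ge v^8$, $p\in\Delta\cup\{*\}$, and $f(q)=\kappa(p,q)h_j(q)+O(\lambda^j/v)$ uniformly in $q$. Then*

$$\int f\,d\mu_\ell=(1+O(1/v))\,h_{j+1}(p).$$

*Proof.* Draw $\theta\sim\mu$ and then $\ell$ i.i.d. letters from $\theta$. Let $D(\nu)$ be the law of their counts. By Stirling's formula,

$$\frac{w(\nu)}{D(\nu)}=\frac{\pi^{m/2}\,\Gamma(\ell+m/2)}{\Gamma(m/2)(\ell/e)^\ell}\prod_i\frac{(\nu_i/e)^{\nu_i}}{\Gamma(\nu_i+\frac12)}=c_m\ell^{a-1}\Big(1+O\Big(\sum_i\frac1{\nu_i+1}\Big)\Big).\tag{7}$$

We have $E[1/(\nu_i+1)\mid\theta]\le\min\{1,1/(\ell\theta_i)\}\le(\ell\theta_i)^{-1/8}$, and $E\theta_i^{-1/8}<\infty$. So $\mu_\ell$ is within $O(\ell^{-1/8})$ of the law of $\nu/\ell$ in total variation. Also $E\,d(\nu/\ell,\theta)^{1/4}=O(\ell^{-1/8})$.

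By Lemmas 1 and 2, the function $q\mapsto\kappa(p,q)h_j(q)$ has supremum and $\frac14$-Hölder constant $O(\lambda^j)$. Hence $\int f\,d\mu_\ell=h_{j+1}(p)+O(\lambda^j/v)$. Lemma 2 turns this into a relative error. ∎

**Lemma 4.** *Let $J_s(x)=\Gamma(a)^sx^{as-1}/\Gamma(as)$. For integers $N\ge s$,*

$$J_s(N-s)\le\sum_{\substack{\ell_1+\dots+\ell_s=N\\ \ell_i\ge1}}\ \prod_i\ell_i^{a-1}\le J_s(N+s).$$

*Proof.* $J_s(x)$ is the Dirichlet integral of $\prod_ix_i^{a-1}$ over positive vectors with sum $x$. For the upper bound, take $x=N+s$ and integrate over the disjoint cubes $x_i\in[\ell_i,\ell_i+1)$, $i<s$. On each cube, $x_i\ge\ell_i$ for all $i\le s$. For the lower bound, take $x=N-s$, and set $\ell_i=\lceil x_i\rceil$ for $i<s$ and $\ell_s=N-\sum_{i<s}\ell_i$. Then $\ell_i\ge x_i$ for all $i$, and each preimage has volume at most one. ∎

We will often use $J_s(n(1+O(1/v)))=e^{O(s/v)}J_s(n)$.

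### 3.3. Covering the competitors

The construction replaces each exact switching time by a short window that is coded as a whole. Set

$$r=v^4,\qquad \ell_0=v^9.$$

Round $p\in\Delta$ to the vector $\bar p\in\Delta$ with $\bar p_i$ proportional to $\lceil v^5p_i\rceil+2$. There are $O(v^{5m})$ rounded vectors, $d(p,\bar p)=O(v^{-5})$, and

$$\|\theta-p\|_\infty\le2v^{-5}\quad\Longrightarrow\quad\theta_i\le(1+3mv^{-5})\,\bar p_i\ \text{ for all }i.\tag{8}$$

A *label* is a rounded vector or $*$. We use three kinds of weighted objects.

- A *stretch* is a nonempty word $z$, of type $p$, together with a label. The label $\bar p$ is allowed if $|z|\ge\ell_0$, and the label $*$ is allowed if $|z|\le2\ell_0$. Its weight is $p(z)$.
- A *bridge* between labels $\xi,\xi'\ne*$ is a word $z\in[m]^r$. Its weight is $B_{\xi,\xi'}(z)/(r+1)$.
- A *description* is a sequence of stretches, with a bridge between two consecutive stretches exactly when neither has label $*$. It describes the concatenation of its parts, and its weight is the product of theirs.

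**Lemma 5.** *Let $P\in\mathcal P_{n,s}$ have segments of length at most $H$, and let $y\in[m]^n$. The descriptions of $y$ with exactly $s$ stretches, each of length at most $H$, have total weight at least $e^{-3ms/v}P(y)$.*

*Proof.* Replace the parameter of each segment by the type $\theta$ of $y$ on that segment. This does not decrease $P(y)$. Make every segment of length at most $2\ell_0$ a stretch with label $*$.

At each boundary between two longer segments, choose any $j\in\{0,\dots,r\}$. Form a bridge from the $j$ letters before the boundary and the $r-j$ letters after it. What remains of a long segment has length at least $\ell_0$, and its type $p$ satisfies $\|\theta-p\|_\infty\le2r/\ell_0=2v^{-5}$. Give it the label $\bar p$.

Each stretch has weight at least its probability under $P$. By (8), each bridge has weight at least $e^{-3m/v}/(r+1)$ times its probability under $P$. The choices of $j$ give distinct descriptions, and summing over them cancels the factors $1/(r+1)$. ∎

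Let $G(\xi,\xi')=\kappa_r(\xi,\xi')$ if neither label is $*$, and let $G=1$ otherwise. Let $M_\ell(\xi,\xi')$ be $G(\xi,\xi')$ times the total weight of the stretches with length $\ell$ and label $\xi'$.

By Lemmas 1 and 2, $G(\xi,\bar q)h_j(\bar q)=\kappa(\xi,q)h_j(q)+O(\lambda^j/v)$. Lemmas 2 and 3 then give, for every label $\xi$ and every $j\ge0$,

$$\begin{aligned}\sum_{\xi'\ne*}M_\ell(\xi,\xi')h_j(\xi')&=(1+O(1/v))\,c_m\ell^{a-1}h_{j+1}(\xi)\,\mathbf 1\{\ell\ge\ell_0\},\\ M_\ell(\xi,*)h_j(*)&=O(\ell^{a-1})\,h_{j+1}(\xi)\,\mathbf 1\{\ell\le2\ell_0\}.\end{aligned}\tag{9}$$

### 3.4. Proof of the regret bound in Theorem 1

**A law for one time scale.** For each $v\ge2$, put

$$L=L_v=v^{20m},\qquad H=2v^2L,\qquad M=\sum_{\ell\le H}e^{-a\ell/L}M_\ell,\qquad\Lambda=c_m\Gamma(a)\lambda\,(L/a)^a.$$

Comparison with the gamma integral gives

$$\sum_{\ell_0\le\ell\le H}\ell^{a-1}e^{-a\ell/L}=(1+O(1/v))\,\Gamma(a)(L/a)^a,$$

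while $\sum_{\ell\le2\ell_0}\ell^{a-1}=O(L^a/v)$. So (9) yields $Mh_j=(1+O(1/v))(\Lambda/\lambda)h_{j+1}$. By Lemma 2, $M^j\mathbf 1\asymp\Lambda^j$ coordinatewise for $j\le v$.

Define

$$\tilde\Lambda=\|M^v\mathbf 1\|_\infty^{1/v},\qquad g=\sum_{j=0}^{v-1}\tilde\Lambda^{-j}M^j\mathbf 1.$$

Then $\tilde\Lambda=\Lambda e^{O(1/v)}$ and $g\asymp v$. Also $Mg/\tilde\Lambda=g-\mathbf 1+\tilde\Lambda^{-v}M^v\mathbf 1\le g$.

Let $Q_v$ be the law of the output of the following process. It starts with $\xi=*$ and repeats these steps forever.

1. Draw $\xi'$ with probability $M(\xi,\xi')g(\xi')/(Mg)(\xi)$.
2. If neither label is $*$, emit a bridge with probability proportional to its weight.
3. Emit a stretch with label $\xi'$ and length $\ell\le H$, with probability proportional to $e^{-a\ell/L}$ times its weight. Set $\xi=\xi'$.

Consider a description of total length $n'$ with $s'$ stretches, each of length at most $H$. The ratios of $g$ telescope, so the first $s'$ rounds produce it with probability $\gtrsim\tilde\Lambda^{-s'}e^{-an'/L}$ times its weight.

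We claim that for all $n$, $s$, $P\in\mathcal P_{n,s}$ and $y\in[m]^n$,

$$\ln\frac{P(y)}{Q_v(y)}\le s\ln\Lambda+\frac{an}L-\ln L+O\Big(1+\frac{s+n/L}v\Big).\tag{10}$$

Cut the segments of $P$ into $s'\le s+n/(v^2L)$ pieces of length at most $v^2L$. For each $n'\in\{n,\dots,n+L-1\}$, prolong the last piece to time $n'$. Apply Lemma 5 to every continuation of $y$ to length $n'$, and sum. The probability that the output begins with $y$ and that stretch $s'$ ends at time $n'$ is then

$$\gtrsim\tilde\Lambda^{-s'}e^{-an/L}e^{-3ms'/v}P(y).$$

These $L$ events are disjoint. Since $(s'-s)\ln\Lambda=O(n/(vL))$, (10) follows.

**Delaying the start.** We arrange that only finitely many scales are active at any time. Let $Q_0$ be the following path mixture, of the kind used in [1, 6, 7]. It emits i.i.d. letters from $\theta\sim\mu$, and it redraws $\theta$ at time $t\ge2$ independently with probability $t^{-5/4}$.

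Let $\tau=\lceil L^{2m/(2m+1)}\rceil$. Suppose that $P\in\mathcal P_{n',j+1}$ has all its switches at times at most $\tau$. Its path has probability $\gtrsim\tau^{-5j/4}$. By (7), a segment of length $\ell$ costs at most $(a-1)\ln\ell+C$. Hence

$$\ln(P/Q_0)\le j\big((a+\tfrac14)\ln\tau+C\big)+(a-1)\ln n'+C.$$

Since $(a+\frac14)\frac{2m}{2m+1}<a$, the coefficient of $j$ is at most $\ln\Lambda$ for $v\ge v_0$. Using $\ln n'\le\ln L+n'/L$, we obtain

$$\ln(P/Q_0)\le(j+1)\ln\Lambda-\ln L+(a-1)n'/L+O(1).\tag{11}$$

Let $T_v=\tau+i$ with probability $(1-e^{-1/L})e^{-(i-1)/L}$, for $i\ge1$. Let $\tilde Q_v$ draw $T_v$, follow $Q_0$ through time $T_v-1$, and then start an independent copy of $Q_v$.

The bound (10) also holds for $\tilde Q_v$. If $P$ has no switch after $\tau$, combine (11) with $\Pr\{T_v>n\}\ge e^{-n/L}$. Otherwise, let $t$ be its first switch after $\tau$. Add (11) for times $1,\dots,t-1$, the bound (10) for times $t,\dots,n$, and

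$$-\ln\Pr\{T_v=t\}\le\ln(2L)+(t-1)/L.$$

**Mixing the scales.** Let $\pi_v=\phi(\ln L_v)/v$. By monotonicity, $\sum_{v\ge2}\pi_v\le1/(20m)$. Our algorithm is the one defined by

$$Q=\Big(1-\sum_{v\ge2}\pi_v\Big)Q_0+\sum_{v\ge2}\pi_v\tilde Q_v.$$

Put $V=(n/s)^{1/(20m)}$. If $V\le4v_0$, then $Q(y)\gtrsim n^{1-a}m^{-n}$ by (7). The regret is then $O(n)=O(s)$, which the error term in (1) absorbs.

Otherwise, consider the integers $v\in[V-1-V/(4\sqrt s),\,V]$. There are at least $V/(4\sqrt s)$ of them, and all are at least $V/2$. Their total prior weight is at least $\phi(\ln(n/s))/(4\sqrt s)$. For each of them, $\zeta=n/(sL_v)$ satisfies $1\le\zeta\le1+O(s^{-1/2}+1/V)$, and

$$s\ln\Lambda+\frac{an}{L_v}=s\Big(a\ln\frac ns+\gamma_m\Big)+as(\zeta-1-\ln\zeta).$$

The last term is $O(1+s/V^2)$, and $\ln L_v=\ln(n/s)+O(1)$. Summing the resulting lower bounds on $\pi_v\tilde Q_v(y)$ proves (1). ∎

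### 3.5. Proof of Theorem 2

Let $v=\lfloor(n/s)^{1/10}\rfloor$. If $v<v_0$, then $0\le R^*_{n,k}\le n\ln m=O(s)$ and (3) is also $O(s)$, so (2) holds. For $v\ge v_0$ we must show that

$$S_{n,s}=e^{O(s/v)}\,c_m^sI_kJ_s(n).\tag{12}$$

**Upper bound.** By Lemma 5, it suffices to bound the total weight of descriptions of length $n$ with $s$ stretches. Fix the stretch lengths $\ell_i$ and the set $A$ of stretches labelled $*$. Apply (9) from the last stretch to the first, with the label $*$ placed before the first. Since $h_s(*)=I_k$, the weight is at most

$$e^{O(s/v)}\,C^{|A|}\,c_m^sI_k\prod_i\ell_i^{a-1}.$$

Let $\ell_i'=\ell_i+r$ if a bridge follows stretch $i$, and let $\ell_i'=\ell_i$ otherwise. Then $\sum_i\ell_i'=n$, the pair $(A,\ell')$ determines the lengths, and $\ell_i'\le2\ell_0$ for $i\in A$.

Because $a>1$, there is an integer constant $C'$ such that

$$\ell^{a-1}(1+C\,\mathbf 1\{\ell\le2\ell_0\})\le(\ell+C'\ell_0)^{a-1}\quad\text{for all }\ell\ge1.$$

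Summing over $A$ and $\ell'$ and applying Lemma 4 gives

$$S_{n,s}\le e^{O(s/v)}c_m^sI_k\,J_s(n+C's\ell_0+s).$$

Since $s\ell_0\le n/v$, this is the upper bound in (12).

**Lower bound.** We count words from which the approximate switching times can be read. Divide time into consecutive blocks of length $r=v^4$. Call a block *$v$-marked* if the types of its first $v^3$ and last $v^3$ letters differ by more than $1/v$ in some coordinate.

A *layout* is a choice of $k$ of the $\lfloor n/r\rfloor$ complete blocks such that the other complete blocks form $s$ gaps with lengths $\ell_1,\dots,\ell_s>\ell_0$.

**Lemma 6.** *Let $v\ge v_0$ be any integer with $sv^{10}\le n\le v^{22}$. Given a layout, let $E\subseteq[m]^n$ consist of the words whose $v$-marked complete blocks are exactly the chosen ones. Then*

$$\sum_{y\in E}\hat P_s(y)\ge e^{-O(s/v)}c_m^sI_k\,r^k\prod_i\ell_i^{a-1}.$$

*Moreover, the sum of $r^k\prod_i\ell_i^{a-1}$ over all layouts is at least $e^{-O(s/v)}J_s(n)$.*

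*Proof.* Let $p_i$ be the type of $y$ on gap $i$. Using these parameters and the best switch within each chosen block gives

$$\hat P_s(y)\ge\prod_{i=1}^sp_i(\text{gap }i)\ \prod_{i=1}^kB_{p_i,p_{i+1}}(\text{chosen block }i)\ \cdot p_s(\text{leftover letters}).$$

The last factor sums to one. Fix the count vectors of the gaps. The remaining sum then factors over gaps and chosen blocks.

Hoeffding's inequality [18] states that the mean of $u$ samples in $[0,1]$, drawn with or without replacement, deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-2u\varepsilon^2}$. Take $u=v^3$ and $\varepsilon=1/(2v)$. In a uniformly random arrangement of a count vector $\nu$, a given block is then marked with probability at most $4me^{-v/2}$. Since $n\le v^{22}$, a gap with counts $\nu$ contributes $(1-O(1/v))w(\nu)$.

A chosen block contributes $(r+1)G'(p_i,p_{i+1})$, where

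$$G'(p,q)=\frac1{r+1}\sum_{z\text{ marked}}B_{p,q}(z).$$

We claim that $G'=\kappa+O(1/v)$. If $\|p-q\|_\infty\le2/v$, both quantities are $O(1/v)$ by Lemma 1. Otherwise, Hoeffding's inequality gives $P_j(\text{unmarked})\le4me^{-v/2}$ for $v^3\le j\le r-v^3$. Hence

$$0\le\kappa_r-G'\le\frac1{r+1}\sum_jP_j(\text{unmarked})\le\frac2v+4me^{-v/2},$$

and Lemma 1 gives the claim. Summing over the types with Lemma 3, from the last gap to the first, proves the first assertion.

For the second, write $\ell_i=\ell_0+rj_i$. The $j_i$ range over positive integers with sum $N=\lfloor n/r\rfloor-k-sv^5$. By Lemma 4, the sum over layouts is at least

$$r^{as-1}J_s(N-s)=J_s(r(N-s))\ge J_s(n-2s\ell_0)\ge J_s(n(1-2/v)).\qquad∎$$

Return to $v=\lfloor(n/s)^{1/10}\rfloor$. Different layouts give disjoint sets $E$. If $s\le2v^2$, then $n\le v^{22}$, so Lemma 6 proves the lower bound in (12).

If $s>2v^2$, write $s=\sum_is_i$ with $v^2\le s_i\le2v^2$, and put $n_i=s_i\lfloor n/s\rfloor$. Concatenating competitors and prolonging the final segment shows that $S_{n,s}\ge\prod_iS_{n_i,s_i}$. The case already proved, together with (3), gives

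$$\ln S_{n_i,s_i}\ge s_i\Big(a\ln\frac ns+\gamma_m\Big)-O(\ln v+s_i/v).$$

Since $\ln v\le s_i/v$, summation gives $\ln S_{n,s}\ge s(a\ln(n/s)+\gamma_m)-O(s/v)$. By (3) and $s/v\ge1$, this implies the lower bound in (12). ∎

To prove (6), we may again assume $v\ge v_0$. Keep only the paths with all $\ell_i>\ell_0$. Lemma 3 with $p=*$ and $j=0$ gives $S_{\ell_i,1}=(1+O(1/v))c_m\ell_i^{a-1}$. By Lemma 4, the sum in (6) is at least $e^{-O(s/v)}c_m^sJ_s(n)$. Now apply (12) and $I_k\le\lambda^k$.

### 3.6. Proof of Theorem 3

Let $Q$ be the law on infinite words that the algorithm induces, as in Section 3.1. Set $v_1=\max\{v_0,s\}$ and $v_{i+1}=v_i^2$. The ranges $\mathcal N_i=[v_i^{11},v_i^{22})$ partition the horizons $n\ge v_1^{11}$.

For $n\in\mathcal N_i$, let $E_n\subseteq[m]^n$ consist of the words with two properties:

- (a) The $v_i$-marked complete blocks form a layout with $\ell_s\le2n/(s+1)$.
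- (b) For each $1\le j\le i-2$, no $v_j$-marked block lies within the first $v_j^{22}$ letters.

We first show that $\sum_{y\in E_n}\hat P_s(y)\gtrsim S_{n,s}$, by repeating the proof of Lemma 6 with $v=v_i$.

Property (b) concerns only the first gap, because $v_j^{22}<v_i^9$. For a random arrangement of that gap, it fails with probability at most $\sum_j4mv_j^{22}e^{-v_j/2}\le1/4$. So (b) costs a constant factor.

In every layout, at least half of the gaps have length at most $2n/(s+1)$. The sum over layouts is symmetric in the gap lengths, so (a) retains at least half of it.

Finally, $s/v_i\le1$ and $s(s/n)^{1/10}\le1$, so the errors in Lemma 6 and Theorem 2 are constant factors. This proves the assertion. Since $\hat P_s\le e^{R_{n,k}}Q$, we obtain

$$Q(E_n)\gtrsim e^{-(R_{n,k}-R^*_{n,k})}.\tag{13}$$

Now fix an infinite word, and call $n$ *good* if its prefix of length $n$ lies in $E_n$. If some $n\in\mathcal N_j$ is good, then, since $k\ge1$, the first $v_j^{22}$ letters contain a $v_j$-marked block. By (b), no horizon in $\mathcal N_i$ is good for $i\ge j+2$. So the good horizons lie in at most two ranges.

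Within such a range $\mathcal N_i$, let $t$ be the end of the $k$th $v_i$-marked block. Every good $n\in\mathcal N_i$ satisfies

$$0\le n-t\le\frac{2n}{s+1}+v_i^4\le\frac{5n}{2(s+1)}.$$

Since $s\ge2$, this gives $t\ge n/6\ge s$ and $t\le n\le t+15t/s$. The sum of $s/n$ over the good horizons in this range is therefore at most $16$.

Taking expectations under $Q$ gives $\sum_n(s/n)Q(E_n)\le32$. With (13), this proves (4). ∎

### 3.7. Implementation

We count arithmetic operations, comparisons, and evaluations of elementary functions and of $\phi$. We represent the law $Q$ of Section 3.4 by a transition diagram, as in [1, 6, 10].

**The initial phase.** All components share $Q_0$. Its state is the count vector $\nu$ since the last redraw, so there are $O(t^m)$ states at time $t$. It emits letter $i$ with the Krichevsky–Trofimov probability $(\nu_i+\frac12)/(\sum_j\nu_j+\frac m2)$. Just before letter $t$, it passes to the start of $Q_v$ with probability

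$$\frac{\pi_v\Pr\{T_v=t\}}{1-\sum_{v'}\pi_{v'}\Pr\{T_{v'}<t\}}.$$

Only scales with $L_v\le t^{1+1/(2m)}$ contribute to this expression.

**Stretches.** The process $Q_v$ emits a stretch by drawing its count vector and then sampling letters without replacement. The state consists of the label and the remaining counts. There are $O(v^{5m}H^m)=O(v^{7m}L_v^m)$ such states.

**Bridges.** The state consists of the two labels and the counts on each side of a best split of the bridge letters emitted so far. After a new letter, either the old split or the split at the new end is best, so the state can be updated deterministically. The final state determines $B_{\xi,\xi'}$. One backward summation therefore gives both $\kappa_r(\xi,\xi')$ and the emission probabilities. There are $O(v^{10m}r^{2m})=O(v^{18m})$ such states.

The choices of labels and count vectors pass through nodes that emit nothing, and they add $O(v^{10m}+H^m)$ edges. So the diagram of $Q_v$ has $O(v^{7m}L_v^m)$ edges. It can be built with that many operations when it is first needed, including the computation of $M$ and $g$. The values of $\kappa$ and $\lambda$ are never used.

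Let $F_t(\sigma)$ be the wealth held in state $\sigma$ after period $t$, starting from unit wealth in the initial state. The portfolio and the update are

$$\hat b_i[t]=\frac{\sum_\sigma F_{t-1}(\sigma)\Pr(i\mid\sigma)}{\sum_\sigma F_{t-1}(\sigma)},\qquad F_t(\sigma')=\sum_{\sigma,i}F_{t-1}(\sigma)\Pr(i,\sigma'\mid\sigma)\,x_i[t].$$

Then $\sum_\sigma F_t(\sigma)=W_Q(x^t)$. Propagating wealth along the edges takes time linear in their number. If $\bar v$ is the largest active scale, the cost in period $t$ is

$$O\big(t^m+\bar v^{\,7m+1}\,t^{m+1/2}\big)=O(t^{m+1}),$$

because $\frac{7m+1}{20m}\big(1+\frac1{2m}\big)<\frac12$ for $m\ge2$. This completes the proof of Theorem 1. ∎

## 4. CONCLUSION

For a fixed number of stocks, we determined the minimax regret against piecewise constant rebalanced portfolios, including its constant term for $k=o(n^{1/11})$ and its constant per switch for all $k=o(n)$. A strongly sequential algorithm attains that constant per switch within the computational bound of [1]. For fixed $k\ge1$, its additional regret for an unknown horizon is optimal. We have not optimized the exponents in the error terms. When $k$ is proportional to $n$, the errors are of order $k$, and our results do not give the exact regret per period.
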